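\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\K}{\mathbb{K}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\hT}{\widehat{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_n}
\newcommand{\mudb}{\widehat{\mu}_{a,\mathrm{db}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Second-Moment Proof for Proximal Causal Inference\\ with Non-Unique Bridge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit inference on a counterfactual mean when the bridge equation of proximal causal inference has many solutions. \citet{zhang} showed that a de-biased sieve estimator is root-$n$ consistent and asymptotically normal in this setting. We give a short, self-contained proof for the same estimator. Two exact identities reduce the problem to a single linear process, and the stochastic rates follow from variance calculations in a Sobolev space. The proof uses no set consistency, entropy bounds, Gram matrix estimates or sample splitting. It also works under weaker rate conditions, which halve the smoothness required. We make explicit one condition that is tacit in the original theorem. It holds automatically when the series regression is fitted by treatment arm, and an example shows that it cannot be omitted.
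\end{abstract}

\section{Introduction}

When a confounder of treatment and outcome goes unrecorded, causal effects can sometimes be recovered from two proxies for it. Proximal causal inference does this by writing the counterfactual mean as an average of a bridge function, which solves an integral equation \citep{miao,cui}. The equation may have many solutions, all with the same average. To allow for this, \citet{zhang} estimate the solution set, select one element, and correct the bias of the plug-in estimator. Their main result, Theorem 3.4, states that the corrected estimator is asymptotically normal. Its proof rests on eight auxiliary results taken from \citet{santos}, who studied instrumental variables, and \citet{li}, who studied shadow variables. It passes through Hausdorff convergence of the estimated set in two norms, uniform comparisons of empirical and population norms, entropy and Donsker theorems, and an expansion of the uncorrected estimator. We know of no other proof for this estimator. \citet{bennett} obtain asymptotic normality for a different, cross-fitted minimax estimator using localized Rademacher complexities, and \citet{shen} extend that approach to equations with no exact solution.

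This note proves the theorem directly, from two observations. First, the error of the estimator and the criterion that defines its bias correction are governed by the same linear process, through two identities that hold exactly in the sample. No rate then has to be transferred between the empirical and population norms. Second, the parameter set is compact in a Hilbert space of bounded functions, so every supremum for which we need a rate is bounded by a sum of variances. Apart from elementary analysis and probability, the only outside result we use is the Sobolev embedding theorem.

The estimator and its limit law are due to \citet{zhang}, following \citet{li}, and the individual devices below are also known. Hilbert space bounds for empirical processes appear in \citet{marcus} for Sobolev classes and in \citet{bartlett} for kernel classes. The trace bound for least squares is standard \citep[Chapter 11]{gyorfi}, as is the use of orthogonality to multiply two approximation errors \citep{newey}. Completing the square underlies Riesz regression \citep{riesz}, and \citet{zhang} use it in the population. Our linear process is an imbalance in the sense of \citet{hirshberg}, and product remainders like ours occur in \citet{li} and \citet{bennett}. Our contribution is to combine these devices so that the intermediate theory is no longer needed.

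Section \ref{sec:id} recalls the target parameter. Section \ref{sec:est} defines the estimator and states the results, and Section \ref{sec:disc} comments on the assumptions. All proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:example} shows why the tacit condition on treatment arms is needed.

\section{Identification}
\label{sec:id}

We observe $n$ independent copies of $(Y,W,Z,A,X)$, where $Y$ is an outcome, $A$ a binary treatment, $X$ a vector of covariates, and $W,Z$ are proxies for an unmeasured confounder $U$. Fix $a\in\{0,1\}$ and put $I_a=I(A=a)$ and $V=(Z,A,X)$. Let $Tf=\E(f\mid V)$, computed from a fixed regular conditional distribution. For a function $h$, we abbreviate $h(W,A,X)$ to $h$ and $h(W,a,X)$ to $h^a$.

An outcome bridge function is a solution of $Th=TY$. Suppose that $Y=Y(A)$, that $(Z,A)\perp(Y(a),W)\mid U,X$, that $0<\mathbb{P}(A=a\mid U,X)<1$, and that, for all $x$, $\E\{g(U)\mid Z,A=a,X=x\}=0$ implies $g(U)=0$. Then every bridge function satisfies $\E h^a=\E Y(a)$ \citep{miao,cui}. This fact serves only to interpret the target. Given a class $\hh$ of candidate functions, we define
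\[
\hh_0=\{h\in\hh: Th=TY \text{ a.s.}\},\qquad \mu_a=\E h^a\quad(h\in\hh_0).
\]
Assumption \ref{as:rep} below ensures by itself that $\mu_a$ does not depend on the choice of $h\in\hh_0$.

\section{Estimation Strategy}
\label{sec:est}

Write $\Pn$ for the sample mean and $\Gn f=\sqrt n(\Pn f-\E f)$. We identify a function of the data with its vector of $n$ sample values, and set $\ip{f}{g}=\Pn(fg)$ and $\|f\|_n^2=\ip{f}{f}$. Assumptions \ref{as:supp}--\ref{as:rep} below are implied, in order, by Assumptions 6--10 of \citet{zhang}.

\subsection{Estimation of the solution set}

Let $\phi=\phi(V)$ be a vector of $k_n$ square-integrable basis functions, and let $\hT$ be the orthogonal projection of $\mathbb{R}^n$ onto the span of their sample vectors. Thus $\hT f$ is the vector of fitted values in the series regression of $f$ on $\phi$. Given a sieve $\hh_n\subset\hh$ and a threshold $c_n>0$, define
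\[
C(h)=\E[\{T(Y-h)\}^2],\qquad C_n(h)=\|\hT(Y-h)\|_n^2,\qquad
\wh\hh_0=\{h\in\hh_n:C_n(h)\le c_n\}.
\]
The set $\hh_0$ is the zero set of $C$ in $\hh$.

\begin{assumption}\label{as:supp}
$Y$ is bounded, $X\in[0,1]^d$, and $W$ takes values in a compact interval $\mathcal W$ of positive length.
\end{assumption}

Members of $\hh$ are functions on $\mathcal S=\mathcal W\times\{0,1\}\times[0,1]^d$, and closedness and continuity refer to the supremum norm unless stated otherwise. Let $\underline\alpha$ be the largest integer strictly below $\alpha$.

\begin{assumption}\label{as:H}
(i) $\hh$ and $\hh_n$ are closed and $\hh_0\neq\emptyset$. For some $\alpha>(d+1)/2$, the derivatives of $h$ in $(w,x)$ of orders $0,\dots,\underline\alpha$ are bounded, and those of order $\underline\alpha$ are H\"older continuous with exponent $\alpha-\underline\alpha$, uniformly over $h\in\hh$.

(ii) There are maps $\Pi_n:\hh\to\hh_n$ with $\sup_{h\in\hh}\|h-\Pi_nh\|_\infty=O(\eta_n)$.
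\end{assumption}

\begin{assumption}\label{as:phi}
$\sup_{h\in\hh}\inf_\pi\|Th-\phi^\top\pi\|_\infty=O(\delta_n)$, where $\delta_n=k_n^{-\alpha/(d+1)}$.
\end{assumption}

Put
\[
\lambda_n=k_n/n+\delta_n^2+\eta_n^2,\qquad \ff=\hh\cup\{Y\},\qquad
\rho_n(q)=\min_\pi\{\E(q-\phi^\top\pi)^2\}^{1/2}.
\]
The following proposition contains all that we need about the series regression.

\begin{proposition}\label{prop:series}
Under Assumptions \ref{as:supp}--\ref{as:phi}, for any fixed square-integrable function $q$ of $V$,
\begin{align}
\sup_{f\in\ff}\|\hT f-Tf\|_n&=O_p(\lambda_n^{1/2}),\label{eq:fit}\\
\sup_{f\in\ff}|\ip{q}{\hT f-f}|&=O_p\{\rho_n(q)(n^{-1/2}+\delta_n)\}.\label{eq:swap}
\end{align}
\end{proposition}

\subsection{Consistency of the selected solution}

A sample criterion $M_n$ selects one element of the estimated set:
\[
\wh h_0\in\argmin_{h\in\wh\hh_0}M_n(h).
\]
If $\wh\hh_0$ is empty, let $\wh h_0$ be any element of $\hh$. Our bounds hold for every choice of minimizer, here and below; for a non-measurable choice they hold in outer probability.

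\begin{assumption}\label{as:M}
$M:\hh\to\mathbb{R}$ has a unique minimizer $h_0$ on $\hh_0$. Each $M_n$ is continuous, and $\sup_{h\in\hh}|M_n(h)-M(h)|=o_p(1)$.
\end{assumption}

\begin{proposition}\label{prop:cons}
Under Assumptions \ref{as:supp}--\ref{as:M}, if $\lambda_n=o(c_n)$ and $c_n\to0$, then $\wh h_0\in\wh\hh_0$ with probability tending to one, and $\|\wh h_0-h_0\|_\infty=o_p(1)$.
\end{proposition}

\subsection{The representer}

\begin{assumption}\label{as:rep}
There is $g_0\in\hh$ such that $\E\{I_a(Tg_0)(Th)\}=\E h^a$ for all $h\in\hh$.
\end{assumption}

From now on $q=I_aTg_0$. This is a bounded function of $V$, and Assumption \ref{as:rep} says that
\begin{equation}\label{eq:rep}
\E(h^a-qh)=0\qquad(h\in\hh).
\end{equation}

Assumption \ref{as:phi} lets the basis approximate $Tg_0$. It must also approximate the restriction $q$ of $Tg_0$ to the arm $A=a$.

\begin{assumption}\label{as:arm}
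$\rho_n(q)(1+\sqrt n\,\delta_n)\to0$.
\end{assumption}

Under the rates of Theorem \ref{thm:main} we have $\delta_n^2=o(n^{-1/2})$, so it is enough that $\rho_n(q)=O(\delta_n)$. This follows from Assumption \ref{as:phi} in each of two standard cases:
\begin{enumerate}
\item The regression is fitted by arm, that is, the span of $\phi$ is closed under multiplication by $I_a$. Multiply the approximation of $Tg_0$ by $I_a$.
\item The basis is arbitrary and $I_ag_0\in\hh$, as when $\hh$ is a H\"older ball centered at zero. Then $q=T(I_ag_0)$.
\end{enumerate}
\citet{zhang} do not list Assumption \ref{as:arm}, but a condition of this kind is tacit in their Lemma A.8(i). That lemma is taken from \citet{li}, whose regression is fitted within a single stratum. Appendix \ref{app:example} shows that the theorem is false if the condition is simply omitted.

\subsection{The de-biased estimator}

The representer is estimated by
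\[
\wh g\in\argmin_{h\in\hh_n}R_n(h),\qquad R_n(h)=\|I_a\hT h\|_n^2-2\Pn h^a,
\]
and the de-biased estimator of \citet{zhang} is
\[
\mudb=\Pn\wh h_0^{\,a}+\ip{I_a\hT\wh g}{\hT(Y-\wh h_0)}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:supp}--\ref{as:arm}, if $\lambda_n=o(c_n)$ and $c_n=o(n^{-1/2})$, then
\[
\sqrt n(\mudb-\mu_a)=\Gn\{h_0^a+q(Y-h_0)\}+o_p(1).
\]
In particular, the left side converges in distribution to $N(0,\sigma^2)$, where
\[
\sigma^2=\operatorname{Var}\big[h_0(W,a,X)-\mu_a+I(A=a)\,\E\{g_0(W,A,X)\mid Z,A,X\}\{Y-h_0(W,A,X)\}\big].
\]
\end{theorem}

To recover Theorem 3.4 of \citet{zhang}, write $c_n=b_n/a_n$. That theorem assumes $a_n=O(\lambda_n^{-1})$, $b_n\to\infty$ and $n^{2/3}b_n=o(a_n)$, with $\lambda_n$ as defined above and in \citet{li}. Hence $\lambda_n/c_n=O(1/b_n)\to0$ and $c_n=o(n^{-2/3})$, so both of our rate conditions hold.

\section{Discussion}
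\label{sec:disc}

Several of the original hypotheses play no role in the proof: the eigenvalue bounds on $\E\phi\phi^\top$, all conditions on $\sup_v|\phi(v)|$, and the convexity of $\hh$ and $M$. The original rates $k_n^3=o(n)$ and $k_n^{-3\alpha/(d+1)}=o(n^{-1})$ can hold together only if $\alpha>d+1$. Here a suitable $c_n$ exists as soon as $k_n=o(n^{1/2})$ and $\delta_n+\eta_n=o(n^{-1/4})$. For every $\alpha>(d+1)/2$, the requirements on $k_n$ are met by $k_n\asymp n^\gamma$ with $(d+1)/(4\alpha)<\gamma<1/2$. The argument relies on the linearity of the bridge equation and on the smoothness of $\hh$. It does not cover the general function classes of \citet{bennett}.

\appendix
\section{Lemmas and Proofs}
\label{app:proofs}

We write $|\cdot|$ for the Euclidean norm and $|B|_F^2=\sum_{l,i}B_{li}^2$ for a matrix $B$.

We use the Sobolev embedding theorem in the following form \citep[Sections 1.3.2 and 1.4.4]{grisvard}. Let $\Omega\subset\mathbb{R}^p$ be a bounded open box, let $m\ge0$ be an integer, and let $s\in(m,m+1)$ with $s>p/2$. Then the separable Hilbert space $H^s(\Omega)$, with squared norm
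\begin{equation}\label{eq:sob}
\sum_{\beta\text{ of order}\le m}\int_\Omega(\partial^\beta f)^2
+\sum_{\beta\text{ of order }m}\int_\Omega\int_\Omega
\frac{\{\partial^\beta f(t)-\partial^\beta f(t')\}^2}{|t-t'|^{p+2(s-m)}}\,dt\,dt',
\end{equation}
embeds continuously in $C(\overline\Omega)$.

\begin{lemma}\label{lem:hilbert}
Under Assumptions \ref{as:supp} and \ref{as:H}(i), $\hh$ is a compact subset of a separable Hilbert space $\K$ of continuous functions on $\mathcal S$, in which $\|h\|_\infty\le\kappa\|h\|_\K$ for a constant $\kappa$.
\end{lemma}

\begin{proof}
Take $p=d+1$, $m=\underline\alpha$, $\max(m,p/2)<s<\alpha$ and $\overline\Omega=\mathcal W\times[0,1]^d$. Let $\K$ be the direct sum of two copies of $H^s(\Omega)$, one for each arm. For a member of $\hh$, or a difference of two members, the integrands of the double integrals in \eqref{eq:sob} are at most a fixed multiple of the integrable function $|t-t'|^{2(\alpha-s)-p}$. In particular $\hh\subset\K$. By the Arzel\`a--Ascoli theorem, any sequence in $\hh$ has a subsequence that converges uniformly, with its derivatives up to order $m$, to a member of the closed set $\hh$. By dominated convergence it converges in $\K$.
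\end{proof}

\begin{lemma}\label{lem:var}
Suppose Assumptions \ref{as:supp} and \ref{as:H}(i) hold.

(i) For a fixed bounded $q$, there is $K_n=O_p(1)$ such that $|\Gn(h^a-qh)|\le K_n\|h\|_\K$ for all $h\in\K$.

(ii) If $B$ is a matrix with $n$ columns that depends only on $V_1,\dots,V_n$, then
\[
\sup_{f\in\ff}|B(f-Tf)|=O_p(1)\,|B|_F.
\]
\end{lemma}

\begin{proof}
Let $(u_j)$ be an orthonormal basis of $\K$. Evaluation at a point is a linear functional of norm at most $\kappa$, so $\sum_ju_j^2\le\kappa^2$ everywhere by Parseval's identity. For any continuous linear map $L$ from $\K$ to a Euclidean space, expanding $h$ in the basis and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|Lh|^2\le\|h\|_\K^2\sum_j|Lu_j|^2.
\end{equation}

For (i), take $Lh=\Gn(h^a-qh)$ and $K_n^2=\sum_j|Lu_j|^2$. Then
\[
\E K_n^2=\sum_j\operatorname{Var}(u_j^a-qu_j)\le2\kappa^2(1+\|q\|_\infty^2).
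\]

For (ii), take $Lf=B(f-Tf)$, and let $\E_V$ denote expectation given $V_1,\dots,V_n$. For bounded $f$, the coordinates of $f-Tf$ are conditionally independent and centered, so
\[
\E_V|Lf|^2\le\sum_{l,i}B_{li}^2\,T(f^2)(V_i).
\]
Thus $\E_V\sum_j|Lu_j|^2\le\kappa^2|B|_F^2$ and $\E_V|LY|^2\le\|Y\|_\infty^2|B|_F^2$. Since $\hh$ is bounded in $\K$, the claim follows from \eqref{eq:cs} and the conditional Markov inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:series}]
Let $e_f=Tf-\hT(Tf)$. A least squares fit minimizes the distance in $\|\cdot\|_n$, and $TY=Th$ for $h\in\hh_0$. Assumption \ref{as:phi} therefore gives $\sup_{f\in\ff}\|e_f\|_n=O(\delta_n)$ almost surely. Now
\[
\hT f-Tf=\hT(f-Tf)-e_f.
\]
Lemma \ref{lem:var}(ii) with $B=n^{-1/2}\hT$, for which $|B|_F^2=\operatorname{rank}(\hT)/n\le k_n/n$, proves \eqref{eq:fit}.

Next let $r=q-\hT q$. If $\pi$ attains $\rho_n(q)$, then $\|r\|_n\le\|q-\phi^\top\pi\|_n=O_p\{\rho_n(q)\}$ by Markov's inequality. Since $\hT$ is an orthogonal projection,
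\[
\ip{q}{f-\hT f}=\ip{r}{f}=\ip{r}{f-Tf}+\ip{r}{e_f}.
\]
Uniformly over $\ff$, the first term on the right is $O_p(n^{-1/2})\|r\|_n$ by Lemma \ref{lem:var}(ii) with $B=r^\top/n$. The second is $O(\delta_n)\|r\|_n$ by Cauchy--Schwarz. This proves \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
This is the usual compactness argument for extremum estimators. By \eqref{eq:fit},
\begin{equation}\label{eq:Cn}
\sup_{h\in\hh}\big|C_n(h)^{1/2}-\|T(h_0-h)\|_n\big|=O_p(\lambda_n^{1/2}).
\end{equation}
Hence $C_n(\Pi_nh_0)=O_p(\lambda_n)=o_p(c_n)$. With probability tending to one, therefore, $\Pi_nh_0\in\wh\hh_0$, and so
\begin{equation}\label{eq:two}
C_n(\wh h_0)\le c_n,\qquad M_n(\wh h_0)\le M_n(\Pi_nh_0).
\end{equation}

Both $\|T(h_0-h)\|_n$ and $C(h)^{1/2}$ are $1$-Lipschitz in $h$ for the supremum norm. By the law of large numbers on a finite net of the compact set $\hh$, their difference is uniformly $o_p(1)$. So \eqref{eq:Cn} and \eqref{eq:two} give $C(\wh h_0)=o_p(1)$. By Assumption \ref{as:M}, $M$ is a uniform limit of realizations of the $M_n$, and is thus continuous. So \eqref{eq:two} also gives $M(\wh h_0)\le M(h_0)+o_p(1)$.

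Consequently $F(h)=C(h)+\max\{M(h)-M(h_0),0\}$ satisfies $F(\wh h_0)=o_p(1)$. In the norm of $\K$, the function $F$ is continuous on the compact set $\hh$, and it vanishes only at $h_0$. It is therefore bounded away from zero outside any neighborhood of $h_0$, which gives
\begin{equation}\label{eq:cons}
\|\wh h_0-h_0\|_\infty\le\kappa\|\wh h_0-h_0\|_\K=o_p(1).
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the linear process $D_n(h)=\Pn h^a-\ip{q}{\hT h}$. Expanding the right sides and using $I_aq=q$ verifies the identities
\begin{align}
\mudb&=\ip{q}{\hT Y}+D_n(\wh h_0)+\ip{I_a\hT\wh g-q}{\hT(Y-\wh h_0)},\label{eq:id1}\\
R_n(h)&=\|I_a\hT h-q\|_n^2-\|q\|_n^2-2D_n(h).\label{eq:id2}
\end{align}
By \eqref{eq:swap} and Assumption \ref{as:arm}, $\ip{q}{\hT f}=\Pn(qf)+o_p(n^{-1/2})$ uniformly over $f\in\ff$. In view of \eqref{eq:rep}, it follows that uniformly over $h\in\hh$,
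\[
D_n(h)=n^{-1/2}\Gn(h^a-qh)+o_p(n^{-1/2}).
\]
Lemma \ref{lem:var}(i) now gives $\sup_\hh|D_n|=O_p(n^{-1/2})$. Applied to $\wh h_0-h_0$ together with \eqref{eq:cons}, it also gives $D_n(\wh h_0)=D_n(h_0)+o_p(n^{-1/2})$. So the first two terms of \eqref{eq:id1} add up to
\[
\Pn\{h_0^a+q(Y-h_0)\}+o_p(n^{-1/2}).
\]

For the last term of \eqref{eq:id1}, insert \eqref{eq:id2} into the inequality $R_n(\wh g)\le R_n(\Pi_ng_0)$:
\[
\|I_a\hT\wh g-q\|_n^2\le\|I_a(\hT\Pi_ng_0-Tg_0)\|_n^2+4\sup_\hh|D_n|
=O_p(\lambda_n+n^{-1/2})=O_p(n^{-1/2}).
\]
Here we used \eqref{eq:fit} and $\|T(\Pi_ng_0-g_0)\|_\infty=O(\eta_n)$. By \eqref{eq:two}, $\|\hT(Y-\wh h_0)\|_n\le c_n^{1/2}=o(n^{-1/4})$ with probability tending to one. By Cauchy--Schwarz, the last term of \eqref{eq:id1} is $o_p(n^{-1/2})$.

Finally, $h_0^a+q(Y-h_0)$ is bounded, and its mean is $\mu_a$ because $T(Y-h_0)=0$. This proves the expansion, and the central limit theorem gives the limit law.
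\end{proof}

\section{The Condition on Treatment Arms}
\label{app:example}

The following example satisfies every listed hypothesis of Theorem 3.4 of \citet{zhang}, but its basis ignores the treatment. It is not used in the proof above.

Let $U,Z,W$ be constant. Let $X$, $A$ and $Y=Y(0)=Y(1)$ be independent and uniform on $[0,1]$, $\{0,1\}$ and $\{-1,1\}$, respectively. Let $\hh=\hh_n$ consist of the constants in $[-3,3]$, and let $M(h)=M_n(h)=h^2$. Then $h_0=\mu_a=0$, $g_0=2$ and $q=2I_a$, so $\sigma^2=2$.

Let $\phi$ consist of the first $k_n=\lceil n^{1/5}\rceil$ functions of the orthonormal cosine basis in $X$, starting with the constant. Then $\E\phi\phi^\top$ is the identity matrix, $\xi_n^2:=\sup|\phi|^2\le2k_n$, and every $Th$ lies in the span of $\phi$. Take $\alpha=4$, $\eta_n=0$, $a_n=n^{4/5}$ and $b_n=n^{1/20}$. The original rate conditions all hold, since
\[
\lambda_n\asymp a_n^{-1},\qquad n^{2/3}b_n=o(a_n),\qquad k_n^{-6}=o(n^{-1}),\qquad
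k_n^3+\xi_n^2k_n^2=o(n),\qquad \xi_n^2k_n^{-4}=o(1).
\]
However, $\rho_n(q)=1$ for all $n$.

Here $R_n(h)=h^2\Pn I_a-2h$. With probability tending to one, $\wh g=1/\Pn I_a$, so $\wh h_0$ cancels from the estimator and
\[
\mudb=\frac{\ip{I_a}{\hT Y}}{\Pn I_a}=\frac{\Pn Y+\ip{2I_a-1}{\hT Y}}{2\Pn I_a}.
\]
The entries of $2I_a-1$ and $Y$ are independent random signs, independent of $\hT$. The last inner product therefore has second moment $\E|\hT|_F^2/n^2\le k_n/n^2=o(n^{-1})$. Hence $\sqrt n(\mudb-\mu_a)$ converges in distribution to $N(0,1)$, and not to $N(0,2)$.

\end{document}
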